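# Finite-sample inference for the MCP-Mod approach using censored Weibull endpoints with any number of doses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiple Comparison Procedures with Modeling Techniques (MCP-Mod) framework rests on a multivariate normal approximation, which is doubtful when few subjects receive each dose. We replace the approximation by inequalities that hold at every sample size. The setting is a parallel-group Weibull model with known shape. Censoring times are independent of the lifetimes, and their distribution may be unknown and differ between doses.

First, successive binomial comparisons between doses define a box of normal scores. This box falls inside any given open set with probability at most the standard normal measure of that set. The multiple contrast test therefore has a version that controls type I error with its usual critical value, for any number of doses and any candidate models. Second, gamma confidence limits have guaranteed coverage for every linear combination of the log hazards. Analogous limits are valid for binomial, Poisson and known-size negative binomial arms.

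The test has the local asymptotic power of the Wald test when the planned information ratios are correct, and a variant achieves this without planned ratios. Another variant is valid with unknown shape, and loses no local power when all subjects have independent censoring times with one common distribution.

## 1 Introduction

Dose-finding studies must establish that a drug is active and then locate a useful dose. Bretz et al. [1] joined these tasks in the MCP-Mod framework, and Pinheiro et al. [2] extended it to general parametric models. The extension treats the estimated responses as multivariate normal with known covariance matrix. A mouse survival experiment with five animals per dose is far from this limit.

Diniz et al. [3] studied the problem in the censored Weibull model with known shape. In their simulations, the maximum likelihood test had type I error as high as 0.086 at nominal level 0.05. Bias and covariance corrections improved it. These corrections are asymptotic, however, and they depend on the censoring mechanism. They also had convergence problems when a dose produced no deaths. Pin et al. [4] obtained an exact MCP-Mod test by randomization. For survival data, that argument requires the censoring, as well as the lifetimes, to be unaffected by dose under the null hypothesis.

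Exact methods are classical in simpler settings. Garwood [5] gave limits for one Poisson rate, and Fairbanks et al. [6] treated one exponential sample under hybrid censoring. For Poisson counts with fixed exposures, the comparison of several groups factorizes into conditional binomial comparisons [7]. With censored lifetimes the exposures are random and informative, so this conditioning argument is not available. Fay et al. [8] proposed combining two exact one-sample procedures, with support from special cases and numerical evidence. Taraldsen [9] recently proved validity of the related fiducial interval for a linear combination of normal means.

Our goal is to obtain finite-sample guarantees for the two objects that MCP-Mod needs: the joint distribution of the comparisons among all doses, and contrasts involving arbitrarily many doses. Both follow from one identity (Lemma 2). It merges two suitably ordered experiments into a random experiment of the same kind, so it can be applied repeatedly. The idea of comparing a product experiment with a mixture of exactly calibrated chains comes from the proof of Gaffke's conjecture by Vlassis and Thomas [10]. Here the mixing variable is explicit, and it supplies the joint distribution needed for the multiplicity adjustment.

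Section 2 describes the model and Section 3 reviews MCP-Mod. Section 4 states the finite-sample results, Section 5 studies their large-sample cost, and Section 6 concludes. Proofs are in the appendices.

## 2 Weibull distribution

There are $k+1$ arms with doses $0=x_0<\dots<x_k$. Arm $j$ has $n_j\ge1$ subjects. All lifetimes are independent, and those in arm $j$ have survival function

$$\exp\{-(t/\lambda_j)^{1/\sigma}\}=\exp\{-e^{\theta_j}t^{1/\sigma}\},\qquad \theta_j=-\sigma^{-1}\log\lambda_j .$$

Differences of the $\theta_j$ are log hazard ratios. The shape $\sigma$ is known unless stated otherwise. We assume the following throughout.

**Censoring assumption.** The censoring times take values in $(0,\infty]$ and are jointly independent of the lifetimes. Their joint distribution is arbitrary. In addition, arm $j$ may be stopped at its own $r_j$th death, in order of time on study, where $1\le r_j\le n_j$ is fixed.

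This covers type I censoring, dose-dependent loss to follow-up, and type II or hybrid censoring within arms.

Let $D_j$ be the number of deaths in arm $j$. Its exposure is $E_j=\sum_i t_{ji}^{1/\sigma}$, where the $t_{ji}$ are the observed times. Up to a constant, the log-likelihood is $\sum_j(D_j\theta_j-e^{\theta_j}E_j)$. The maximum likelihood estimator is $\hat\theta_j=\log(D_j/E_j)$, with observed information $D_j$.

We write $G_d$ for a gamma variable with shape $d$ and unit scale, with $G_0=0$. Its distribution function is $\Gamma_d$, and $\Phi$ is the standard normal distribution function.

## 3 MCP-Mod general approach

### 3.1 MCP-step

The null hypothesis is $H_0:\theta_0=\dots=\theta_k$. The candidate models give non-constant shapes $v_1,\dots,v_M\in\mathbb R^{k+1}$ for $\theta$. For positive weights $w=(w_0,\dots,w_k)$, put $W_j=w_0+\dots+w_j$ and define the Helmert coordinates

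$$(H_wv)_j=\Big(\frac{w_jW_{j-1}}{W_j}\Big)^{1/2}\Big(v_j-\frac1{W_{j-1}}\sum_{i<j}w_iv_i\Big),\qquad j=1,\dots,k .$$

Then $(H_wu)^\top H_wv=\sum_jw_j(u_j-\bar u)(v_j-\bar v)$, where bars denote weighted means. Let $a_m(w)=H_wv_m/|H_wv_m|$. The Wald statistic of the optimal contrast for model $m$ is

$$Z_m=a_m(D)^\top H_D\hat\theta .$$

Let $q_\alpha(w)$ be the $1-\alpha$ quantile of $\max_m a_m(w)^\top Z$, where $Z\sim N_k(0,I)$. The usual test rejects when $\max_mZ_m>q_\alpha(D)$.

### 3.2 Mod-step

A curve $\theta(x)$ is fitted, with $\theta(x_j)=\theta_j$. Given a threshold $\Delta\ge0$, a dose is effective if $\theta(0)-\theta(x)>\Delta$. The minimum effective dose (MED) is the infimum of the effective doses, or $\infty$ if there are none.

## 4 Finite-sample inference

### 4.1 Joint comparison of the doses

We compare each arm with the pool of the preceding arms. For $j=1,\dots,k$, let

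$$C_j=D_0+\dots+D_j,\qquad \pi_j=\frac{e^{\theta_j}E_j}{\sum_{i\le j}e^{\theta_i}E_i},$$

and put $C_0=D_0$. Holding the data fixed, compute

$$u_j^-=P\{\mathrm{Bin}(C_j,\pi_j)<D_j\},\qquad u_j^+=P\{\mathrm{Bin}(C_j,\pi_j)\le D_j\},\qquad z_j^\pm=\Phi^{-1}(u_j^\pm).$$

These scores may be infinite. They define the non-empty box

$$Q(\theta)=\{z\in\mathbb R^k:\ z_j^-\le z_j\le z_j^+\text{ for all }j\}.$$

The box depends on $\theta$ only through the hazard ratios. Under $H_0$ it equals $Q(0)$ and involves no unknown parameter.

**Theorem 1.** *In the model of Section 2, for all $k$, all sample sizes and every open set $A\subset\mathbb R^k$,*

$$P_\theta\{Q(\theta)\subset A\}\le P(Z\in A),\qquad Z\sim N_k(0,I).$$

The box thus behaves as if it always contained $k$ exactly independent standard normal variables. This holds although the counts are generally not binomial given the exposures.

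### 4.2 Confidence limits for contrasts

Associate with each arm the variables $Y(d)$ in the table below. The last three rows are the other endpoints named as future work in [3].

| Arm | $Y(d)$ |
|---|---|
| Censored Weibull, as in Section 2 | $\log(G_d/E)$ |
| Poisson count with mean $te^\theta$, $t>0$ known | $\log(G_d/t)$ |
| Negative binomial count with mean $e^\theta$ and known size $\nu$ | $\log(\nu G_d/G'_\nu)$ |
| $\mathrm{Bin}(n,p)$ count with $\theta=g(p)$, $0<p<1$ | $g\{\mathrm{Beta}(d,n-d+1)\}$ |

Here $G'_\nu$ is an independent gamma variable. The beta variable equals $0$ for $d=0$ and $1$ for $d=n+1$. The link $g$ is the quantile function of any log-concave density. This includes the identity, log, logit, probit and complementary log-log links. A count arm is assumed independent of everything else, and its count is denoted by $D_j$.

For a fixed non-zero $c\in\mathbb R^{k+1}$, let $\ell_\alpha(c)$ be the $\alpha$ quantile, given the data, of

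$$\sum_{c_j>0}c_jY_j(D_j)+\sum_{c_j<0}c_jY_j(D_j+1),\tag{1}$$

where the summands are independent. The sum and its quantile may equal $-\infty$. For two arms this is the construction of [8].

**Theorem 2.** *For any number of arms of the types in the table, all sample sizes, every fixed $c$ and every $\alpha\in(0,1)$,*

$$P_\theta\{\ell_\alpha(c)>c^\top\theta\}\le\alpha .$$

Upper limits follow by replacing $c$ with $-c$.

Neither shape in (1) can be moved towards $D_j+1/2$, even for a single Weibull arm. With $c=1$ and no censoring, the bound is attained, and any larger shape violates it. With $c=-1$ and one subject censored at a fixed time, the outcome $D=0$ has a tail probability equal to $P(D=0)$. Any smaller shape lowers this tail probability and violates the bound at some level.

### 4.3 Strategies for the MCP-step

Replace the Wald statistics by

$$\underline Z_m(w)=\inf_{z\in Q(0)}a_m(w)^\top z=\sum_{a_{mj}>0}a_{mj}z_j^-+\sum_{a_{mj}<0}a_{mj}z_j^+ .$$

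We consider three strategies, with $0<\varepsilon<\alpha<1$.

**Planned weights (P).** Fix $w$ in advance, for instance $w_j=n_j$. Reject $H_0$ if $\max_m\underline Z_m(w)>q_\alpha(w)$.

**Estimated weights (E).** Put $\varepsilon'=\varepsilon/(2k+2)$. Let $\mathcal W$ be the set of positive $w$ such that each $w_j$ lies between the $\varepsilon'$ quantile of $G_{D_j}$ and the $1-\varepsilon'$ quantile of $G_{D_j+1}$. Reject if P rejects at level $\alpha-\varepsilon$ for every $w\in\mathcal W$.

**Unknown shape (U).** Let $L(\vartheta,\sigma)$ be the full Weibull likelihood when all $\theta_j$ equal $\vartheta$. Fix a probability distribution $\Pi$ for $(\vartheta,\sigma)$ with full support, and put

$$\mathcal S=\Big\{\sigma:\ \sup_\vartheta L(\vartheta,\sigma)\ge\varepsilon\int L\,d\Pi\Big\}.$$

Reject if P rejects at level $\alpha-\varepsilon$ for every $\sigma\in\mathcal S$.

The last two strategies use the device of Berger and Boos [11]. The set $\mathcal S$ is a mixture likelihood ratio set in the manner of Robbins [12].

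**Theorem 3.** *Under $H_0$ and the censoring assumption, each strategy rejects with probability at most $\alpha$, for all sample sizes and all candidate shapes. Strategies P and E use the true $\sigma$, and strategy U does not require it.*

Strategy P needs only $k$ binomial distributions and the usual normal critical value. By Theorem 1, the same construction applies to any normal-theory test of homogeneity with an open rejection region. This includes a supremum over a continuum of shapes.

### 4.4 Limits for the Mod-step

**Corollary.** *Assume the model of Section 2 with known shape.*

*(a) Let $\mathcal F$ be any class containing the true curve, such as a union of nonlinear candidate families. Retain the curves in $\mathcal F$ whose box meets the ball $|z|^2\le\chi^2_{k,1-\alpha}$. The set of their MEDs contains the true MED with probability at least $1-\alpha$.*

*(b) Suppose that $\theta(0)-\theta(x)=c(x)^\top\theta$ for known non-zero vectors $c(x)$ on a finite grid of doses, as in an identifiable model that is linear in its parameters. Declare $x$ effective if $\ell_\alpha\{c(x')\}>\Delta$ for every grid dose $x'\ge x$. The probability of declaring any ineffective dose effective is at most $\alpha$.*

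Part (a) is Theorem 1 applied to the complement of the ball. In part (b), an error requires the limit to fail at the largest ineffective grid dose, so Theorem 2 applies. This is the stepwise argument of Hsu and Berger [13].

## 5 Large-sample study

### 5.1 Results

Let $n=\sum_jn_j\to\infty$ with $k$ and the candidate shapes fixed. Take $\varepsilon\to0$ with $\log(1/\varepsilon)=o(n)$.

**Theorem 4.** *In the model of Section 2, suppose that $D_j/n\to w_j^*>0$ in probability for every $j$. Then*

$$\ell_\alpha(c)=c^\top\hat\theta-\Phi^{-1}(1-\alpha)\Big(\sum_jc_j^2/D_j\Big)^{1/2}+o_p(n^{-1/2}).$$

*Suppose also that $\theta_j=\vartheta+h_j/\sqrt n$ for fixed $\vartheta$ and $h$. Then each of the following makes the same decision as the Wald test of Section 3.1, with probability tending to one:*

*(a) strategy P, if $w_j/W_k\to w_j^*/W_k^*$ for every $j$;*

*(b) strategy E, with no further condition;*

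*(c) strategy U with $w_j=n_j$, if all $r_j=n_j$ and all censoring times are independent with one fixed distribution.*

Under the conditions of (c), the choice $w_j=n_j$ also satisfies (a). Incorrect planned weights can affect power, but they do not affect validity.

### 5.2 Illustration

Consider artificial data for the design of [3]: doses $0,5,25,50,100$, five mice per dose and $\sigma=1/2$. Suppose that follow-up ends at time 10, with

$$D=(5,5,4,2,0),\qquad E=(100,100,200,400,500).$$

The highest dose has no deaths, so its maximum likelihood estimate is infinite.

Under $H_0$ we have $\pi=(1/2,1/2,1/2,5/13)$ and $z^+\approx(0.31,-1.34,-2.86,-3.34)$. With equal weights, a linearly decreasing log hazard gives $a\approx-(0.043,0.225,0.424,0.876)$ and $\underline Z\approx4.4$. For any five candidates, Bonferroni's inequality gives $q_{0.05}\le2.33$. Strategy P therefore rejects whenever the linear shape is among them.

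## 6 Concluding remarks

In the parallel-group Weibull model, the type I error of the MCP-step can be controlled at every sample size without modeling the censoring. Under the conditions of Theorem 4, this costs no local asymptotic power. With $\sigma=1$, Theorems 1 and 2 also give guarantees for homogeneity tests, trend contrasts and interaction contrasts of person-time incidence rates.

The results have limits. The procedures can be noticeably conservative when deaths are few, and their small-sample power has not been simulated here. The Weibull confidence limits require a known shape. Unknown covariate effects are not covered. Neither is stopping the whole study at a pooled number of deaths, which [3] allows and which makes the arms dependent.

## Appendix A. Details about censoring

We condition on all censoring times, so the arms are independent. We first represent each arm as a Poisson process stopped at a random monotone boundary.

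**Lemma 1.** *For one arm, $(D,e^\theta E)$ has the law of $(N(\tau),\tau)$, where $N$ is a unit Poisson process and*

$$\tau=\inf\{t:\ t\ge b_{N(t)}\}.$$

*Here $\infty\ge b_0\ge b_1\ge\cdots$ is a random sequence independent of $N$, with $b_0>0$ and $b_d=0$ for $d\ge r$.*

**Proof.** Change time by $t\mapsto e^\theta t^{1/\sigma}$. The lifetimes become unit exponentials, and $T=e^\theta E$ becomes the total time on test.

Construct the arm from a unit Poisson process $N$ on the total-time axis and an independent uniform ranking of the subjects. While the risk set $\mathcal R$ is non-empty, the study clock advances at speed $1/|\mathcal R|$. A subject leaves when the clock reaches its censoring time. At each point of $N$, the highest-ranked subject at risk dies. The run stops when $\mathcal R$ is empty or at the $r$th death. Given the observed past, the ranks of the subjects at risk are exchangeable, so this construction has the correct law. Moreover, $T$ is a stopping time, $D=N(T)$ almost surely, and $\mathbb ET\le r$.

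Compare two runs with the same ranking. Suppose that the first has a superset of the points of the second, and censoring times that are no larger. While the first run continues, its clock is no earlier and its risk set is contained in that of the second. Indeed, the clock speeds and the censorings preserve these two relations. At a common point, the subject who dies in the second run is either absent from the first risk set or is its highest-ranked member. Hence the first run stops no later.

Put $S(d,t)=P\{T>t\mid N(t)=d\}$. Given $N(t)=d$, divide all times by $t$. The points become $d$ independent uniforms on $(0,1)$, and the censoring times are divided by $t$. The comparison shows that $S$ is nonincreasing in both $d$ and $t$.

Let $\xi$ be an independent uniform variable, and put $b_d=\sup\{t>0:S(d,t)>\xi\}$, with $\sup\emptyset=0$. This sequence has the stated properties. Since $\{\tau>t\}=\{b_{N(t)}>t\}$, for almost every $t$ we have

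$$P\{\tau>t,N(t)=d\}=S(d,t)P\{N(t)=d\}=P\{T>t,N(t)=d\}.$$

For bounded $f$ with bounded continuous $t$-derivative, Dynkin's formula gives

$$\mathbb Ef(N(T),T)=f(0,0)+\int_0^\infty\sum_dP\{T>t,N(t)=d\}\{\partial_tf(d,t)+f(d+1,t)-f(d,t)\}\,dt .$$

The same formula holds for $\tau$, so the two laws agree. ∎

In the proofs of Theorems 1 and 2 we also condition on the boundary of every arm, and write $\tau_j=e^{\theta_j}E_j$. The outcome $(D,\tau)$ then lies on the *staircase*

$$(0,b_0)\to(1,b_0)\to(1,b_1)\to(2,b_1)\to\cdots,$$

restricted to $0<t<\infty$. We call $d$ the shape of the vertex $(d,t)$. A piece $(d,t)\to(d+1,t)$ is a *jump*, and a piece $(d,t)\to(d,t')$ with $t'<t$ is a *shift*.

The outcome is $(d,b_d)$ when $N(b_d)=d$, which has probability $\Gamma_d(b_d)-\Gamma_{d+1}(b_d)$. We assign this outcome to the jump that starts there. The outcome lies inside a shift when the $d$th point of $N$ falls in $(t',t)$, which has probability $\Gamma_d(t)-\Gamma_d(t')$. Thus

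$$\text{the probability of each piece is the decrease of }\Gamma_d(t)\text{ along it.}\tag{2}$$

For small $\delta>0$, the *$\delta$-staircase* keeps the part with $\delta\le t\le1/\delta$ and cuts its shifts into finitely many pieces of length at most $\delta$. If $\delta\le\tau\le1/\delta$, the outcome almost surely belongs to one piece. That piece starts at shape $D$, and the times at both of its ends are within $\delta$ of $\tau$.

## Appendix B. Details about merging arms

For finite measures with densities $f,g$ relative to a common measure, write $f\preceq g$ if $f(y)g(x)\le f(x)g(y)$ whenever $x<y$. We use three standard facts of total positivity [14]:

- Convolution preserves log-concavity.
- Convolution with a log-concave density preserves $\preceq$.
- A log-concave density satisfies $f\preceq f(\cdot-s)$ for $s\ge0$.

A *ladder* is a finite sequence $\mu_0,\dots,\mu_s$ of distinct log-concave laws with the following property. Their distribution functions $F_i$ satisfy

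$$\varphi_i:=F_{i-1}-F_i\ge0,\qquad \mu_{i-1}\preceq\varphi_i(x)\,dx\preceq\mu_i\qquad(1\le i\le s).$$

Point masses are allowed, except at zero. We call $\varphi_i$ the *gap* of step $i$, and $\mu_{i-1}$ its *lower end*.

A *position* of the ladder is a random step $I$ with $P(I=i)=\varphi_i(0)$. Any remaining probability goes to an extra value, which is called *improper*. A ladder is *regular* if all its densities and gaps are positive, bounded and smooth.

Convolving all laws with one log-concave density gives another ladder, and a normal density gives a regular one. Multiplying the variables by a non-zero constant also gives a ladder, provided the order is reversed when the constant is negative. This multiplication leaves the step probabilities unchanged. Finally, translating a log-concave density $f$ by $h>0$ is an allowed step, because its gap is $\int_0^hf(x-s)\,ds$.

For positive, bounded, integrable functions $f,g$, define

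$$\langle f,g\rangle=\int_{\mathbb R}f(x)g(-x)\,dx,\qquad R(f,g)=\frac1{\langle f,g\rangle}\int_{-\infty}^0f(x)g(-x)\,dx .$$

For densities of independent variables $X$ and $Y$, the ratio $R$ is $P(X<0\mid X+Y=0)$. The order $\preceq$ implies stochastic order after normalization. Hence $R$ is nonincreasing in $f$ and nondecreasing in $g$ with respect to $\preceq$.

**Lemma 2.** *Take two regular ladders, with densities $f_0,\dots,f_s$ and $g_0,\dots,g_{s'}$, gaps $\varphi_i$ and $\psi_j$, and independent positions $I$ and $J$. There are up-right lattice paths $\mathcal P_y$, $0<y<1$, from $(0,0)$ to $(s,s')$, such that additional independent randomness yields variables $U,K$ with the following properties.*

*(a) The variable $U$ is uniform. The densities $f_i*g_j$ along $\mathcal P_U$ form a regular ladder, and given $U$, the edge $K$ is a position of that ladder.*

*(b) If $I=i$ and $J=j$ are proper, then $K$ is a side of the square $[i-1,i]\times[j-1,j]$, and*

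$$R(f_i,g_{j-1})\le U\le R(f_{i-1},g_j).$$

*(c) In that case, $K$ is almost surely not the right side if $\varphi_i=f_i$, and not the top side if $\psi_j=g_j$.*

**Proof.** Every up-right path gives a regular ladder, by the convolution properties above.

Attach the pair $(\varphi_i,g_j)$ to the edge from $(i-1,j)$ to $(i,j)$. Attach $(f_i,\psi_j)$ to the edge from $(i,j-1)$ to $(i,j)$. For an edge $e$, let $m_e$ and $R_e$ be the values of $\langle\cdot,\cdot\rangle$ and $R$ at its pair. Then $m_e$ is the probability of step $e$ on any path through it.

Attach $\rho_{ij}=R(\varphi_i,\psi_j)$ to the square $[i-1,i]\times[j-1,j]$. We have

$$\frac d{dx}\{\varphi_i(x)\psi_j(-x)\}=(f_{i-1}-f_i)(x)\,\psi_j(-x)+\varphi_i(x)\,(g_j-g_{j-1})(-x).$$

Integrate over $(-\infty,0)$ and then over $\mathbb R$. With $l,r,t,b$ denoting the left, right, top and bottom sides,

$$\varphi_i(0)\psi_j(0)=m_lR_l-m_rR_r+m_tR_t-m_bR_b,\qquad 0=m_l-m_r+m_t-m_b .$$

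By monotonicity of $R$, both $R_l$ and $R_t$ are at least $\rho_{ij}$, and both $R_r$ and $R_b$ are at most $\rho_{ij}$. Subtracting $\rho_{ij}$ times the second equation from the first gives the identity

$$\varphi_i(0)\psi_j(0)=\sum_{e\in\{l,r,t,b\}}m_e\,|R_e-\rho_{ij}| .\tag{3}$$

The numbers $\rho_{ij}$ are nonincreasing in $i$ and nondecreasing in $j$. Let $\mathcal P_y$ be the path that has exactly the squares with $\rho_{ij}>y$ on its upper left.

For an edge $e$, let $\rho_e^+$ be the value of the adjacent square on its left or above it. Let $\rho_e^-$ be the value of the other adjacent square. Use $1$ and $0$, respectively, if that square is missing. Then $\rho_e^-\le R_e\le\rho_e^+$, and $e\in\mathcal P_y$ exactly when $\rho_e^-\le y<\rho_e^+$.

Draw $U$ uniformly, and then draw a position $K$ on $\mathcal P_U$. If $K=e$, select the first adjacent square when $U\ge R_e$, and the second otherwise. Select nothing if that square is missing or $K$ is improper.

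The square $(i,j)$ is selected through its side $e$ exactly when $U$ lies between $\rho_{ij}$ and $R_e$ and $K=e$. This has probability $m_e|R_e-\rho_{ij}|$. By (3), the square is selected with total probability $P(I=i,J=j)$. Consequently, nothing is selected with the probability that $I$ or $J$ is improper.

We may therefore generate $(U,K)$ from its conditional law given that the selection is $(I,J)$, or is nothing when $I$ or $J$ is improper. This proves (a). Part (b) follows because $\rho_{ij}$ and the four $R_e$ lie between the stated bounds. In (c), the side in question has $R_e=\rho_{ij}$, so it has probability zero. ∎

Given $k+1$ regular ladders with independent positions $I_0,\dots,I_k$, merge them in that order. Start with $K_0=I_0$. At stage $j$, condition on $U_1,\dots,U_{j-1}$ and apply Lemma 2 to $K_{j-1}$ and $I_j$. This construction has three properties:

- The variables $U_1,\dots,U_k$ are independent uniforms.
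- Given $U_1,\dots,U_j$, the edge $K_j$ is a position of the merged ladder.
- If all $I_i$ are proper, each end of $K_j$ is a convolution of one end of each of $I_0,\dots,I_j$.

**Lemma 3.** *Take any ladders with independent positions. When all positions are proper, let $p$ be the distribution function at zero of the convolution of their lower ends. Then*

$$P(\text{all positions are proper and }p<\alpha)\le\alpha .$$

**Proof.** First suppose that the ladders are regular. The lower end of $K_k$ is stochastically at least the convolution that defines $p$. So its distribution function at zero is at most $p$. In any ladder, the probabilities $F_{i-1}(0)-F_i(0)$ of the steps with $F_{i-1}(0)<\alpha$ telescope to at most $\alpha$. Apply this to $K_k$ given $U_1,\dots,U_k$.

In general, convolve each ladder with a centered normal law whose variance tends to zero. The step probabilities converge, since no law has an atom at zero. Each of the finitely many smoothed values of $p$ converges to a limit no larger than its unsmoothed value. The bound passes to the limit. ∎

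## Appendix C. Details about the finite-sample results

### Proof of Theorem 1

Attach the law of $G_d-t$ to each vertex $(d,t)$ of the $\delta$-staircase of each arm. This is a ladder. A shift is a translation, and for a jump the gap is the density of $G_{d+1}-t$. By (2), the piece containing the outcome is a position.

Convolve these ladders with $N(0,\eta^2)$. The gap of a jump is still the density at its upper end. The new positions can be coupled, independently across arms, to agree with the old ones with probability tending to one as $\eta\to0$.

Merge the ladders, and consider the event that all positions agree and are proper. Every vertex of a merged ladder is the law of some $G_a-s$ plus normal noise. Every step is again a jump or a shift. By Lemma 2(c), the right side of a square can be used only when the step of the first ladder is a shift. Likewise, the top side can be used only when the step of the second is a shift. By induction, $K_j$ starts at shape exactly $C_j$. The times at its ends are within $(j+1)\delta$ of $\tau_0+\dots+\tau_j$.

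At stage $j$, write $R_\eta(a,s;b,t)$ for $R$ evaluated at the smoothed laws of $G_a-s$ and $G_b-t$. Increasing a shape increases the law in the order $\preceq$. So Lemma 2(b) gives

$$R_\eta(C_{j-1}+1,s;D_j,t)\le U_j\le R_\eta(C_{j-1},s';D_j+1,t'),\tag{4}$$

where $s,s'$ are within $k\delta$ of $\sum_{i<j}\tau_i$, and $t,t'$ are within $\delta$ of $\tau_j$.

For $s,t>0$ and $a+b\ge1$,

$$\lim_{\eta\to0}R_\eta(a,s;b,t)=P\Big\{\mathrm{Bin}\Big(a+b-1,\frac t{s+t}\Big)\le b-1\Big\}.\tag{5}$$

To see this for $a,b\ge1$, note that the densities converge in $L^2$. The limit is therefore $P\{\mathrm{Beta}(a,b)<s/(s+t)\}$, which equals the right side. If $a=0$, the normalized integrand in $R$ concentrates at $-s$, and the limit is $1$. If $b=0$, it concentrates at $t$, and the limit is $0$.

For each $\delta$ there are finitely many vertices. Choose $\eta=\eta(\delta)$ so that the errors in (5) and the probability of disagreement are below $\delta$. At the exact times, (5) turns the two sides of (4) into $u_j^-$ and $u_j^+$. Hence, as $\delta\to0$, the distance from $(U_1,\dots,U_k)$ to

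$$B=\prod_j[u_j^-,u_j^+]$$

tends to zero in probability.

Let $O$ be relatively open in $[0,1]^k$. If the compact box $B$ lies in $O$, it has positive distance from the complement. Since $(U_1,\dots,U_k)$ is uniform for every $\delta$, we obtain $P(B\subset O)\le\mathrm{vol}(O)$.

Finally, $Q(\theta)\subset A$ implies that $B$ lies in the union of the boundary of the cube and the coordinatewise image $\Phi(A)$. This union has volume $P(Z\in A)$. Cover it by open sets whose volumes decrease to that value. This proves the theorem conditionally on the censoring times and boundaries, and therefore also unconditionally. ∎

### Proof of Theorem 2

Discard the arms with $c_j=0$. Let $p$ be the conditional probability that (1) is at most $c^\top\theta$. The error event is $\{p<\alpha\}$. We construct a ladder for each arm.

*Weibull arms.* Attach the law of $\log(G_d/t)$ to the vertex $(d,t)$ of the $\delta$-staircase. Put $y=te^x$. For $d\ge1$ the density is proportional to $y^de^{-y}$, which is log-concave in $x$. The gap of the following jump is $y^de^{-y}/d!$, and the next density is proportional to $y^{d+1}e^{-y}$. These jumps are therefore ladder steps. Shifts are translations.

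If the vertex $(0,b_0)$ is present, replace it by $(1,2/\delta)$. The first step then becomes a translation, and its probability falls by $e^{-2/\delta}$. By (2), the outcome and a position can be coupled to correspond with probability tending to one.

*Count arms.* Here $P\{Y(d)\le\theta\}=P_\theta(D\ge d)$. The gap between the laws of $Y(d)-\theta$ and $Y(d+1)-\theta$ is thus $P_{\theta+x}(D=d)$ on the parameter range, and zero outside it. In the Poisson and negative binomial cases, for $d\ge1$, this gap is proportional to the log-concave density of $Y(d)-\theta$. These densities increase with $d$ in the order $\preceq$.

In the binomial case, put $F(x)=g^{-1}(\theta+x)$. The lower density, the gap and the upper density are proportional to

$$F^{d-1}(1-F)^{n-d}F',\qquad F^d(1-F)^{n-d},\qquad F^d(1-F)^{n-d-1}F' .$$

Log-concavity of $F'$ implies that of $F$ and $1-F$. So the densities are log-concave, $F'/F$ is nonincreasing, and $F'/(1-F)$ is nondecreasing. This gives the required order. A point mass at a finite end of the parameter range also satisfies it.

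Replace a point mass at an infinite end by a distant translate of the neighboring law, and truncate infinite sequences. Let the distances and truncation points tend to infinity as $\delta\to0$. The probability lost in these changes tends to zero.

*Conclusion.* Multiply ladder $j$ by $c_j$, reversing it if $c_j<0$. The lower end of the observed step is then stochastically at least the $j$th summand of (1) minus $c_j\theta_j$. For Weibull arms, this holds up to a translation that tends to zero with $\delta$.

Let $p_\delta$ be the quantity in Lemma 3 for these ladders. Right-continuity of distribution functions gives $p_\delta\le p+o_p(1)$. All positions are proper with probability tending to one. Hence Lemma 3 yields $P(p<\alpha)\le\alpha$. ∎

### Proof of Theorem 3

*Strategy P.* Rejection implies $Q(0)\subset\{z:\max_ma_m(w)^\top z>q_\alpha(w)\}$. This set is open and has normal measure $\alpha$, so Theorem 1 applies.

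*Strategy E.* The staircase of arm $j$, viewed as a curve in the $(d,t)$ plane, meets the diagonal at one point $(w_j^\circ,w_j^\circ)$, with $w_j^\circ>0$. The vector $w^\circ$ depends only on the boundaries. Theorem 1 was proved conditionally on them. So strategy P with weights $w^\circ$ and level $\alpha-\varepsilon$ rejects with probability at most $\alpha-\varepsilon$.

Along the staircase $d$ increases and $t$ decreases, so $w_j^\circ$ lies between $D_j$ and $\tau_j$. The $j$th interval defining $\mathcal W$ contains $D_j$, because the median of $G_d$ lies in $(d-1,d)$ for $d\ge1$. By Theorem 2 for one arm, it contains $\tau_j$ except with probability $2\varepsilon'$. Thus $P(w^\circ\notin\mathcal W)\le\varepsilon$, and the total error is at most $\alpha$.

*Strategy U.* At the true parameter, the ratio $\int L\,d\Pi/L(\vartheta,\sigma)$ has expectation at most one. Markov's inequality gives $P(\sigma\notin\mathcal S)\le\varepsilon$. If $\sigma\in\mathcal S$, rejection requires P to reject at the true shape at level $\alpha-\varepsilon$. ∎

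## Appendix D. Details about the large-sample results

**Proof of Theorem 4.** The expansion of $\ell_\alpha(c)$ follows from $\sqrt d\log(G_d/d)\to N(0,1)$ and convergence of quantiles.

In the first construction in the proof of Lemma 1, $D_j=N_j(\tau_j)$ for independent unit Poisson processes $N_j$, where $\tau_j=e^{\theta_j}E_j=O_p(n)$. The uniform law of large numbers gives $\tau_j/n\to w_j^*$. The functional central limit theorem then gives independent $N(0,w_j^*)$ limits for $(D_j-\tau_j)/\sqrt n$. Therefore $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with covariance $\mathrm{diag}(1/w_j^*)$.

Under the local alternatives, compute the box at $\theta=0$. The normal approximation to the binomial distribution and a Taylor expansion give

$$z_j^\pm=\frac{D_j-C_j\pi_j}{\{C_j\pi_j(1-\pi_j)\}^{1/2}}+o_p(1)=(H_D\hat\theta)_j+o_p(1).\tag{6}$$

The vectors $a_m(w)$ and the quantile $q_\alpha(w)$ are continuous in their arguments and unchanged by rescaling $w$. The limit law of $\max_mZ_m$ has no atoms. Together with (6), this proves (a).

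The gamma quantiles defining $\mathcal W$ equal $D_j+O[\{n\log(1/\varepsilon)\}^{1/2}+\log(1/\varepsilon)]$, by Chernoff's bound. Thus $w/n\to w^*$ uniformly on $\mathcal W$ in probability, which proves (b).

For (c), first assume $H_0$ and put $\gamma=1/\sigma$. The function $n^{-1}\log L$ is concave in $(\vartheta,\gamma)$. It converges locally uniformly to a function with a unique maximum at the true parameter. Since $\Pi$ has full support and $\log\varepsilon=o(n)$, the quantity $n^{-1}\log(\varepsilon\int L\,d\Pi)$ is at least that maximum minus $o_p(1)$. By concavity, $\mathcal S$ shrinks to the true shape in probability. It also contains that shape with probability tending to one.

Let $E_j(\gamma)=\sum_it_{ji}^\gamma$, and let $\mu(\gamma)$ be the common mean of the summands. Put

$$X_j(\gamma)=\sqrt n\{E_j(\gamma)/n_j-\mu(\gamma)\}.$$

On a compact neighborhood of the true $\gamma$, $\mathbb E\int X_j'(\gamma)^2d\gamma$ is bounded. By the Cauchy–Schwarz inequality, $X_j$ varies by $o_p(1)$ over $\mathcal S$. Uniformly on that neighborhood,

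$$\sqrt n\log\frac{E_j(\gamma)/n_j}{E_0(\gamma)/n_0}=\frac{X_j(\gamma)-X_0(\gamma)}{\mu(\gamma)}+o_p(1).$$

Hence each $\pi_j$ varies by $o_p(n^{-1/2})$ over $\mathcal S$, and each $z_j^\pm$ varies by $o_p(1)$. Also, $w_j^*$ is proportional to $\lim n_j/n$. So (c) follows from (a) under $H_0$.

The log-likelihood ratio of the local alternative is

$$\sum_j\{h_j(D_j-\tau_j)/\sqrt n-h_j^2w_j^*/2\}+o_p(1).$$

The alternative is therefore contiguous to $H_0$, and the agreement of decisions carries over. ∎

## References

1. Bretz F, Pinheiro JC, Branson M. Combining multiple comparisons and modeling techniques in dose-response studies. *Biometrics.* 2005;61:738–748.
2. Pinheiro J, Bornkamp B, Glimm E, Bretz F. Model-based dose finding under model uncertainty using general parametric models. *Statistics in Medicine.* 2014;33:1646–1661.
3. Diniz MA, Gallardo DI, Magalhães TM. Improved inference for MCP-Mod approach using time-to-event endpoints with small sample sizes. arXiv:2301.00325. 2023.
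4. Pin L, Sverdlov O, Bretz F, Bornkamp B. Randomization-based inference for MCP-Mod. arXiv:2410.11716. 2024.
5. Garwood F. Fiducial limits for the Poisson distribution. *Biometrika.* 1936;28:437–442.
6. Fairbanks K, Madsen R, Dykstra R. A confidence interval for an exponential parameter from a hybrid life test. *Journal of the American Statistical Association.* 1982;77:137–140.
7. Lancaster HO. The derivation and partition of χ² in certain discrete distributions. *Biometrika.* 1949;36:117–129.
8. Fay MP, Proschan MA, Brittain E. Combining one-sample confidence procedures for inference in the two-sample case. *Biometrics.* 2015;71:146–156.
9. Taraldsen G. Validity of the Behrens–Fisher solution. arXiv:2611.06987. 2026.
10. Vlassis N, Thomas PS. An exact distribution-free test for means of nonnegative random variables. Preprint. 2026.
11. Berger RL, Boos DD. P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association.* 1994;89:1012–1016.
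12. Robbins H. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics.* 1970;41:1397–1409.
13. Hsu JC, Berger RL. Stepwise confidence intervals without multiplicity adjustment for dose-response and toxicity studies. *Journal of the American Statistical Association.* 1999;94:468–482.
14. Karlin S. *Total Positivity.* Stanford University Press; 1968.
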